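# LOCAL DOMINATION OF THE RAW DATA BY STEIN-TYPE SMOOTHERS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Hwang showed that shrinking normal data toward a linear smoother can dominate the raw data in total risk. We construct an estimate that dominates the raw data simultaneously on every window of at least $L$ consecutive design points. The errors need only be independent, with mean zero, known common variance and bounded fourth moments. We require that $L$ be large and that the observations have, on average over each window, a small influence on the smoother. For every mean vector, the average risk is at most $1+o(1)$ times that of the smoother, plus a remainder. For normal errors the remainder is $e^{-(\kappa+o(1))L}$ with $\kappa=(1-\log 2)/2$, and no estimate with the same domination property has a better exponent. For bounded $p$th moments, $p\ge4$, and a fixed leading factor arbitrarily near one, the remainder has order $L^{1-p/2}$, which is optimal in the worst case.

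Keywords and Phrases: local risk, nonparametric regression, nonnormal errors, oracle inequality, Stein effect.

AMS Subject Classification: Primary 62C20, 62G08; Secondary 62J07.

## 1. Introduction

Suppose that $y=\theta+\varepsilon\in R^n$, where the errors are independent with mean 0 and variance 1. For normal errors and $n\ge3$, the estimate of James and Stein (1961) has smaller total risk than $y$. Li and Hwang (1984), building on Stein (1981), applied this effect to regression, where $\theta_i=f(x_i)$ and $x_1\le\dots\le x_n$. Given a consistent linear smoother $My$, they shrink $y$ toward $My$. By their Theorem 1, the resulting estimate dominates $y$ for large $n$ when the errors are normal. It is also consistent, and under further conditions its loss is asymptotically equivalent, in probability, to that of $My$.

This guarantee concerns the curve as a whole, and it can hide serious damage to a part of the curve. For example, when $M=0$ their estimate is the James–Stein estimate. At $\theta=(\sqrt n,0,\dots,0)'$ its risk in the first coordinate alone is about $n/4$. Shrinking separately on large disjoint blocks does not remove the problem. A stretch of the design may contain the badly estimated part of one block, together with other blocks on which almost nothing is gained.

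We therefore ask for more. A *window* is a set $I$ of consecutive indices, and $v_I$ is the restriction of a vector $v$ to $I$. For a given error distribution, call $\hat\theta$ *$L$-safe* if

$$E\|\hat\theta_I-\theta_I\|^2\le |I|\qquad\text{for all }\theta\in R^n\text{ and all windows with }|I|\ge L. \tag{1.1}$$

The right side is the risk of the raw data. The guarantee of Li and Hwang is the case $L=n$. How small can $L$ be if the accuracy of the smoother is to be kept?

Let $\rho_n=n^{-1}E\|My-\theta\|^2\to0$, and suppose that the influence measure $h$ of (2.2) tends to zero. We show that $L$-safety and consistency can be had together whenever $L\to\infty$, with bounded fourth moments in place of normality. For normal errors, the risk of the smoother can be kept, including its constant, when $L$ exceeds

$$\frac{2}{1-\log 2}\,\log\frac1{\rho_n} \tag{1.2}$$

by a fixed factor. When $L$ is below (1.2) by a fixed factor, no $L$-safe estimate keeps even the rate.

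Much has been proved about total risk since 1984. For the selection and aggregation of linear smoothers, see Li (1985), Kneip (1994), Leung and Barron (2006), Dalalyan and Salmon (2012) and Bellec (2018). For exact domination with several targets or with thresholding, see George (1986), Zhou and Hwang (2005) and Bhagwat, Strawderman and George (2026). Shrinkage toward a point under nonnormal errors is treated by Shinozaki (1984), Xu (1997) and Fathi, Goldstein, Reinert and Saumard (2022).

The work closest to (1.1) is that of Brown (1975) and Shinozaki (1980), who study domination under a whole class of quadratic losses. Efron and Morris (1972) limit the risks of individual coordinates. Blocks of logarithmic length, calibrated by chi-square large deviations, appear in the wavelet estimates of Cai (1999) and Cai and Silverman (2001). To my knowledge, earlier work neither combines (1.1) with the accuracy of a smoother nor determines the cost of doing so.

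Section 2 contains the construction, the main theorem, the lower bounds and an extension to cross-fitted nonlinear smoothers. Examples follow in Section 3. Section 4 discusses unknown variances and the limitations of the results.

## 2. Main results

Assume that the $\varepsilon_i$ are independent, not necessarily identically distributed, with

$$E\varepsilon_i=0,\qquad E\varepsilon_i^2=1,\qquad E\varepsilon_i^4\le\mu. \tag{2.1}$$

Let $M$ be an $n\times n$ matrix, not necessarily symmetric, and let $c_i$ be the Euclidean norm of its $i$th column. For an integer $1\le L\le n$, put

$$h^2=\max_{I}\frac1L\sum_{i\in I}c_i^2,\qquad \delta=h+L^{-1/2}, \tag{2.2}$$

the maximum being over windows of length $L$. Write

$$r=y-My,\qquad R=E\|My-\theta\|^2,\qquad [v]_S=\|v_S\|/\sqrt{|S|},\qquad \kappa=\tfrac12(1-\log2).$$

Fix a small $\eta>0$, and let $\ell=\lfloor\eta^4L\rfloor$ and $\gamma=2-40\eta$. Partition $\{1,\dots,n\}$ into windows $b$, called *blocks*, with $\ell\le|b|\le2\ell$. Let $\mathcal J$ be the family of windows $J$ that are unions of blocks and satisfy $L\le|J|\le3L$. Define

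$$w(b,J)=e^{-\eta|\min b-\min J|/L},\qquad T_b=\max\Big\{1,\ \max_{J\in\mathcal J}\,w(b,J)\frac{[r]_J}{\sqrt\gamma}\Big\},$$

$$U_b=\operatorname{median}\big\{\max(1,\eta T_b),\ [r]_b,\ T_b\big\},\qquad a_b=U_b^{-2}.$$

The estimate is

$$\hat\theta_i=y_i-a_br_i,\qquad i\in b. \tag{2.3}$$

It depends only on $y$, $M$, $L$, $\eta$ and the partition. The scale $T_b$ varies slowly along the design, and this gives domination on windows. The median allows a limited James–Stein adjustment in each block, and this gives a leading constant near one.

**Theorem 1.** *There are absolute positive constants $\eta_0,c_0,C$ with the following property. Assume (2.1), $0<\eta\le\eta_0$ and*

$$\mu\delta\le c_0\eta^7. \tag{2.4}$$

*Then (i)–(iii) hold for the estimate (2.3) and every $\theta\in R^n$.*

*(i) For every window $I$ with $|I|\ge L$, we have $E\|\hat\theta_I-\theta_I\|^2<|I|$.*

*(ii) With $\tau=\max_{J\in\mathcal J}E([\varepsilon]_J^2-2+50\eta)_+$,*

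$$E\|\hat\theta-\theta\|^2\le(1+C\eta)R+C\eta^{-14}n\tau. \tag{2.5}$$

*(iii) For normal errors, the last term of (2.5) is at most $ne^{-(\kappa-14\eta)L}$. If $E|\varepsilon_i|^p\le\nu$ for all $i$ and some $p\ge4$, then $\tau\le C_{p,\nu}L^{1-p/2}$.*

In the proof, $C$ denotes absolute constants that may change from line to line. We take $\eta_0\le1/100$ and $c_0\le1$ sufficiently small. Condition (2.4) gives $L\ge\eta^{-14}$, so $\ell\ge\eta^4L/2$. Every block lies in a member of $\mathcal J$: take a window of length $L$ containing it, and then the union of the blocks meeting that window.

The definitions have four consequences.

(a) If $b,b'\subset J\in\mathcal J$, then $T_b\le e^{3\eta}T_{b'}$ and $[r]_J\le\sqrt\gamma\,e^{3\eta}T_b$.

(b) The number $a_b$ maximizes $2a-a^2[r]_b^2$ over $T_b^{-2}\le a\le\min(1,\eta^{-2}T_b^{-2})$.

(c) Either $U_b=T_b$ or $[r]_b\le U_b$. In both cases $|r_i|\le3\sqrt L\,U_b$ for $i\in b$; in the first case this follows from (a).

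(d) As a function of $r$, $U_b$ is Lipschitz with constant $\ell^{-1/2}$, because maxima and medians preserve a common Lipschitz constant.

Write $a_i=a_b$ for $i\in b$, and put $g_i=a_ir_i$ and $s_i=(1+c_i)/\sqrt\ell$. Since $c_i\le h\sqrt L$, we have $s_i\le2\eta^{-2}\delta$, and hence $\mu s_i\le1$. The next lemma replaces Stein's identity. It is proved in the Appendix by the leave-one-out device of Stein's method (see Chen, Goldstein and Shao 2011).

**Lemma 1.** *Under the assumptions of Theorem 1, even with $E\varepsilon_i^2=1$ relaxed to $E\varepsilon_i^2\ge1$,*

$$E\varepsilon_ig_i\ge Ea_i-12\mu\,(c_i+s_i+\sqrt L\,s_i^2)\,Ea_i-s_iEg_i^2 .$$

**Proof of Theorem 1.** (i) A window of length at least $L$ is a disjoint union of windows with lengths in $[L,2L)$. We may therefore assume $L\le|I|<2L$. Let $J$ be the union of the blocks meeting $I$. Then $|J|\le(1+4\eta^4)|I|$ and $J\in\mathcal J$.

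Let $T$ be the value of $T_b$ on the first block of $J$. We have $[r]_J^2\le\gamma T^2$, and $e^{-3\eta}\le T_b/T\le e^{3\eta}$ for $b\subset J$. Thus the coefficients $\bar a_i=T_b^{-2}$, $i\in b$, satisfy

$$\sum_{i\in I}(2\bar a_i-\bar a_i^2r_i^2)\ge\frac{2e^{-6\eta}|I|-e^{12\eta}\gamma|J|}{T^2}\ge(4\eta-C\eta^2)\frac{|I|}{T^2}. \tag{2.6}$$

Now replace $\bar a_i$ by $a_i$. By (b), this does not decrease the sum over a block contained in $I$. At most two other blocks meet $I$. On such a block nothing changes if $U_b=T_b$. Otherwise $a_i\ge\bar a_i$, and (c) and (b) give

$$\sum_{i\in b\cap I}a_i^2r_i^2\le a_b|b|\le2\eta^2L\,T_b^{-2}.$$

The replacement therefore costs at most $C\eta^2L/T^2$. For small $\eta_0$ we obtain, for every $y$,

$$\sum_{i\in I}(2a_i-g_i^2)\ge2\eta L\,T^{-2}. \tag{2.7}$$

By (b), $a_i\le C\eta^{-2}T^{-2}$ on $I$. Hence (2.7) also gives $\sum_Ig_i^2\le C\eta^{-2}LT^{-2}$. Since $\sum_Ic_i^2\le2h^2L$ and $h\le1$,

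$$\sum_{i\in I}(c_i+s_i+\sqrt L\,s_i^2)\le 2hL+4\eta^{-2}\delta L+16\eta^{-4}\sqrt L\le C\eta^{-4}\delta L .$$

Summing Lemma 1 over $I$ and using (2.7), we find

$$E\|y_I-\theta_I\|^2-E\|\hat\theta_I-\theta_I\|^2=\sum_{i\in I}E(2\varepsilon_ig_i-g_i^2)\ge(2\eta-C\mu\eta^{-6}\delta)\,L\,ET^{-2}.$$

By (2.4), this is positive if $c_0$ is small enough.

(ii) Put $\xi=My-\theta$, so that $r=\varepsilon-\xi$ and $\hat\theta_b-\theta_b=\xi_b+(1-a_b)r_b$. Define

$$Z_b=\langle\varepsilon_b,r_b\rangle-|b|=\|\varepsilon_b\|^2-|b|-\langle\varepsilon_b,\xi_b\rangle .$$

Expanding the square gives

$$\|\hat\theta_b-\theta_b\|^2=\|\xi_b\|^2+2(1-a_b)Z_b+|b|\big\{(2-[r]_b^2)-(2a_b-a_b^2[r]_b^2)\big\}.$$

The expression in braces is at most 2, since $0\le a_b\le1$. It is nonpositive when $T_b\le1/\eta$, because $a=1$ is then allowed in (b). Thus

$$\|\hat\theta_b-\theta_b\|^2\le\|\xi_b\|^2+2(1-a_b)(Z_b)_++2|b|\,1\{T_b>1/\eta\}. \tag{2.8}$$

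We separate the contributions of $\varepsilon$ and $\xi$ to $T_b$. Let

$$z_J=([\varepsilon]_J^2-2+50\eta)_+,\qquad X_b=\sum_{J\in\mathcal J}w(b,J)z_J,\qquad Q_b=\max_{J\in\mathcal J}w(b,J)[\xi]_J^2 .$$

Since $1\le2-50\eta\le\gamma(1-\eta)^2$, we have $[r]_J/\sqrt\gamma\le1-\eta+z_J+[\xi]_J$. Also $[\xi]_J\le\eta+[\xi]_J^2/\eta$. Therefore

$$T_b\le1+X_b+\min(Q_b/\eta,\sqrt{Q_b}).$$

Together with $1-a_b\le1-T_b^{-2}\le2\min(1,T_b-1)$, this yields

$$1-a_b\le2\min(1,X_b)+2\min(1,Q_b/\eta),\qquad 1\{T_b>1/\eta\}\le X_b+4\eta^2Q_b. \tag{2.9}$$

For the second inequality, note that $T_b>1/\eta$ and $X_b<1$ force $\sqrt{Q_b}>1/(2\eta)$.

Consider first the terms involving $X_b$. Distinct left endpoints of members of $\mathcal J$ are at least $\ell$ apart, and at most $3L/\ell$ members share a left endpoint. Hence $\sum_Jw(b,J)\le C\eta^{-9}$ and $EX_b\le C\eta^{-9}\tau$. Choosing $J\supset b$ shows that $\|\varepsilon_b\|^2\le CL(1+X_b)$. We also have $(Z_b)_+\le\eta\|\xi_b\|^2+\eta^{-1}\|\varepsilon_b\|^2$ and $(1+x)\min(1,x)\le2x$ for $x\ge0$. With $R_b=E\|\xi_b\|^2$, it follows that

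$$E\{(Z_b)_+\min(1,X_b)\}+|b|EX_b\le\eta R_b+C\eta^{-1}L\,EX_b\le\eta R_b+C\eta^{-14}|b|\tau. \tag{2.10}$$

For the terms involving $Q_b$, introduce the locally weighted risk

$$\bar R_b=\frac1L\sum_{j=1}^ne^{-\eta|j-\min b|/L}E\xi_j^2 .$$

The weights are at least $1/2$ on $b$. Summing a geometric series for the second bound, we get

$$R_b\le2L\bar R_b,\qquad\sum_b|b|\bar R_b\le CR/\eta. \tag{2.11}$$

Write $\|Z\|_2=(EZ^2)^{1/2}$ for a real random variable $Z$. Each $\xi_j$ is affine in $\varepsilon$, so $E\xi_j^4\le C\mu(E\xi_j^2)^2$. Moreover $Q_b\le e^{3\eta}L^{-1}\sum_je^{-\eta|j-\min b|/L}\xi_j^2$. Taking expectations and using Minkowski's inequality,

$$EQ_b\le C\bar R_b,\qquad\|\min(1,Q_b/\eta)\|_2\le C\sqrt\mu\,\eta^{-1}\min(1,\bar R_b). \tag{2.12}$$

Let $B$ be the matrix $M$ with its rows outside $b$ set to zero. Then

$$\langle\varepsilon_b,\xi_b\rangle=\langle\varepsilon_b,E\xi_b\rangle+\varepsilon'B\varepsilon,\qquad R_b=\|E\xi_b\|^2+\operatorname{tr}B'B.$$

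Here $|E\varepsilon'B\varepsilon|\le\sum_{i\in b}c_i\le hL$ and $\operatorname{Var}(\varepsilon'B\varepsilon)\le(\mu+2)\operatorname{tr}B'B$. Consequently

$$\|Z_b\|_2\le\sqrt{\mu|b|}+hL+C\sqrt{\mu R_b}\le C\sqrt\mu\,\delta L\big(1+\bar R_b^{1/2}\big). \tag{2.13}$$

Since $(1+\sqrt x)\min(1,x)\le2x$, the Cauchy–Schwarz inequality and (2.12) give

$$E\{(Z_b)_+\min(1,Q_b/\eta)\}\le C\mu\eta^{-1}\delta L\bar R_b\le C\eta^2|b|\bar R_b. \tag{2.14}$$

The last step uses (2.4) and $L\le2\eta^{-4}|b|$. Combining (2.8)–(2.10), (2.12) and (2.14),

$$E\|\hat\theta_b-\theta_b\|^2\le(1+C\eta)R_b+C\eta^2|b|\bar R_b+C\eta^{-14}|b|\tau. \tag{2.15}$$

Summing over $b$ and using (2.11) proves (2.5).

(iii) Let $m=|J|\ge L$, $t=2-50\eta$ and $\lambda=m(1-1/t)/2$. Since $\lambda\ge1$, we have $x_+\le e^{\lambda x}$ for all real $x$. For normal errors, the chi-square moment generating function gives

$$Ez_J\le\exp\{-m(t-1-\log t)/2\}\le e^{-(\kappa-13\eta)L}.$$

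Here we used that the derivative of $(t-1-\log t)/2$ is at most $1/4$ on $[1,2]$. Also $C\eta^{-14}\le e^{\eta L}$ for small $\eta_0$, because $L\ge\eta^{-14}$. This proves the first assertion.

For the second we use the Fuk–Nagaev inequality (Nagaev 1979). For independent centered $V_i$, $s\ge2$ and $x>0$, it states that

$$P\Big(\sum V_i\ge x\Big)\le K_sx^{-s}\sum E|V_i|^s+\exp\Big\{-x^2\Big/\Big(K_s\sum EV_i^2\Big)\Big\},$$

where $K_s$ depends only on $s$. Take $V_i=\varepsilon_i^2-1$ for $i\in J$, $s=p/2$ and $x=mu$. Since $1-50\eta\ge1/2$,

$$Ez_J\le\int_{1/2}^\infty P\Big(\sum_{i\in J}V_i\ge mu\Big)\,du\le C_{p,\nu}\,m^{1-p/2}.\qquad\square$$

The case $L=n$ recovers the conclusions of Li and Hwang's theorem for the estimate (2.3), with $\eta$ fixed. Indeed, $h^2=n^{-1}\operatorname{tr}M'M\le R/n$. Their assumption $R/n\to0$ therefore implies (2.4) for large $n$, and domination holds under (2.1). Moreover $n^{-1}\|r\|^2\to1<\gamma$ in probability, so $P(\hat\theta=My)\to1$. This gives their assertions on consistency, rates and equivalence of losses, without their additional conditions on the smoother.

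The next theorem shows that the remainders in (iii) are forced by (1.1). It applies to all estimates, including those that know the error distribution, and it holds at every $\theta$.

**Theorem 2.** *(i) Let the errors be standard normal. For every $\eta>0$ there is an $L_0$ such that, for $L_0\le L\le n$, every $L$-safe estimate $\tilde\theta$ satisfies*

$$E\|\tilde\theta-\theta\|^2\ge ne^{-(\kappa+\eta)L}\qquad\text{for all }\theta\in R^n .$$

*(ii) Let $p\ge4$ and $\nu>1$. There is a $c_{p,\nu}>0$ with the following property. For each $L\le n$ there are i.i.d. errors with mean 0, variance 1 and $E|\varepsilon_i|^p\le\nu$, under which every $L$-safe estimate satisfies*

$$E\|\tilde\theta-\theta\|^2\ge c_{p,\nu}\,nL^{1-p/2}\qquad\text{for all }\theta\in R^n .$$

**Proof.** Both parts use a change of measure, in the spirit of the constrained risk inequality of Brown and Low (1996). If $\tilde\theta$ is $L$-safe, so is $y\mapsto\tilde\theta(y+\theta^0)-\theta^0$ for any fixed $\theta^0$. It suffices to bound the risk at 0.

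(i) Fix $u>0$, put $v=2+u$, and let $I$ be a window of length $L$. Give $\theta_I$ the prior with independent $N(0,1+u)$ coordinates, and set the other coordinates to zero. Let $P_1$ be the marginal law of $y$, and $P_0$ its law at $\theta=0$.

The posterior mean of $\theta_I$ is $(1+u)y_I/v$, and its Bayes risk is $L-L/v$. Averaging (1.1) over the prior gives

$$E_1\|\tilde\theta_I-(1+u)y_I/v\|^2\le L/v .$$

Let $G=\{\|y_I\|^2\le(1+u)vL\}$. Under $P_1$ the variable $\|y_I\|^2/v$ is $\chi_L^2$, so $E_1\|y_I\|^21_G=(1-o(1))vL$ as $L\to\infty$. By the triangle inequality, for $L$ beyond a bound depending only on $u$,

$$\big(E_1\|\tilde\theta_I\|^21_G\big)^{1/2}\ge\{(1+u)(1-o(1))-1\}\sqrt{L/v}\ge\frac u2\sqrt{L/v}.$$

On $G$,

$$\frac{dP_0}{dP_1}=v^{L/2}\exp\Big\{-\frac{v-1}{2v}\|y_I\|^2\Big\}\ge e^{-\kappa_uL},\qquad\kappa_u=\frac{(1+u)^2-\log(2+u)}2 .$$

Hence $E_0\|\tilde\theta_I\|^2\ge u^2Le^{-\kappa_uL}/(4v)$. There are at least $n/(2L)$ disjoint windows of length $L$, so the total risk is at least $nu^2e^{-\kappa_uL}/(8v)$. Choose $u$ with $\kappa_u<\kappa+\eta$, and then take $L_0$ large.

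(ii) Put $t=2\sqrt L$, $\pi=ct^{-p}$ and $\sigma^2=1-\pi t^2$, where $0<c\le1/2$ satisfies $(1+c^{1/p})^p\le\nu$. Let

$$\varepsilon_i=\sigma S_i+tD_iS_i'.$$

Here $S_i,S_i'$ are symmetric signs, $D_i$ is Bernoulli$(\pi)$, and all these variables are independent. The errors have mean 0 and variance 1. Minkowski's inequality gives $E|\varepsilon_i|^p\le\nu$.

Let $e_i$ be the $i$th unit vector, and let $P_*$ be the law of $y$ at $\theta=te_i$ given $D_i=0$. Applying (1.1) to a window of length $L$ containing $i$, we get $E_*(\tilde\theta_i-t)^2\le L/(1-\pi)\le2L$. Hence $E_*\tilde\theta_i^2\ge(2-\sqrt2)^2L$.

But $P_*$ is also the law of $y$ at $\theta=0$ given $D_i=S_i'=1$. That event has probability $\pi/2$, so $E_0\tilde\theta_i^2\ge(2-\sqrt2)^2\pi L/2$. Summing over $i$ completes the proof. $\square$

**Corollary 1.** *Consider sequences $M_n$, $\theta_n$ and $L_n\le n$, with $\mu$ fixed in (2.1). Suppose that $L_n\to\infty$, $h_n\to0$ and $0<\rho_n=R_n/n\to0$. Use (2.3) with $\eta=\delta_n^{1/14}$. The estimate is $L_n$-safe for large $n$, and $n^{-1}E\|\hat\theta-\theta_n\|^2\to0$. For normal errors the following also hold.*

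*(i) If $\liminf L_n/\log(1/\rho_n)>1/\kappa$, then $\limsup E\|\hat\theta-\theta_n\|^2/R_n\le1$.*

*(ii) If $\limsup L_n/\log(1/\rho_n)<1/\kappa$, then $E\|\tilde\theta-\theta_n\|^2/R_n\to\infty$ for every sequence of $L_n$-safe estimates.*

**Proof.** We have $\eta\to0$, and (2.4) holds for large $n$. By Theorem 1(iii) with $p=4$, $\eta^{-14}\tau=O(1/(\delta_nL_n))=O(L_n^{-1/2})$. This gives consistency. Part (i) follows from the normal case of Theorem 1(iii), and part (ii) from Theorem 2(i). $\square$

The condition $L_n\to\infty$ is necessary for consistency under normal errors. This follows from Theorem 2(i), since an $L$-safe estimate is also safe for every larger length.

Finally, linearity and the condition on $h$ can be exchanged for cross-fitting. Let $F_1,\dots,F_k$ be the residue classes of $\{1,\dots,n\}$ modulo $k$. Let $\phi(y)$ be any measurable estimate such that, for each $j$, $\phi_{F_j}$ depends only on observations outside $F_j$. Apply (2.3) with $M=0$ to the sequence $y_{F_j}-\phi_{F_j}$, and add $\phi_{F_j}$ back. Doing this for each $j$ defines an estimate $\hat\theta^\phi$.

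**Proposition 1.** *Assume (2.1), $kL\le n$, $0<\eta\le\eta_0$ and $\mu L^{-1/2}\le c_0\eta^7$. Then $\hat\theta^\phi$ is $kL$-safe, and for every $\theta$,*

$$E\|\hat\theta^\phi-\theta\|^2\le(1+C\eta)E\|\phi-\theta\|^2+n\Delta .$$

*We may take $\Delta=e^{-(\kappa-14\eta)L}$ for normal errors, and $\Delta=C_{p,\nu}\eta^{-14}L^{1-p/2}$ when $E|\varepsilon_i|^p\le\nu$ with $p\ge4$.*

The proof is in the Appendix.

## 3. Examples

**Example 1. Nearest neighbor and kernel estimates.** Suppose that $0\le M_{ij}\le w_n$ and that all column sums are at most $K$. Then $h^2\le Kw_n$ for every $L$. Thus $h\to0$ when $K$ is fixed and the largest weight tends to zero.

In particular, let $x_i=i/n$, let $f$ be Lipschitz, and average the $k$ nearest observations, with $k\asymp n^{2/3}$. At each point the variance is $1/k$ and the bias is $O(k/n)$, so $\rho_n\asymp n^{-2/3}$. For normal errors the critical window length is

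$$\frac{2}{3\kappa}\log n\approx4.35\log n .$$

If only a $p$th moment bound is known, Theorem 1 with fixed $\eta$ and Theorem 2(ii) show that the critical order for keeping the rate is $n^{4/(3(p-2))}$. For $p=4$ this is the order of $k$ itself.

**Example 2. Smoothing splines.** Here $M$ is symmetric with eigenvalues in $[0,1]$. Hence $c_i^2=(M^2)_{ii}\le M_{ii}$, and $h\to0$ whenever the largest leverage tends to zero.

For periodic splines on an equally spaced design, $M$ is circulant. Then $h^2=n^{-1}\operatorname{tr}M^2\le\rho_n$ for every $L$, so consistency of the spline is enough. When $\rho_n\asymp n^{-4/5}$ and the errors are normal, the critical length is about $5.21\log n$.

**Example 3. Smoothers chosen from the data.** Fit any method to the odd-numbered observations and evaluate it at the even-numbered design points, and conversely. The method may be nonlinear and may tune itself, for instance by generalized cross-validation.

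For normal errors and large $n$, apply Proposition 1 with $k=2$, $L=\lceil7\log n\rceil$ and a fixed small $\eta$. Since $7\kappa>1$, we have $n\Delta\to0$. The result dominates the raw data on every window of at least $2\lceil7\log n\rceil$ points. Its total risk is at most $1+C\eta$ times that of the cross-fitted method, plus $o(1)$.

## 4. Remarks

**Remark 1.** The variances need not be known exactly. Suppose that they are unknown, possibly unequal, and lie in $[1,2-51\eta]$. Lemma 1 still applies, so the proof of Theorem 1(i) gives strict domination of $y$ on every window of length at least $L$.

In the proof of (ii), the only change beyond absolute constants is an extra term $|b|$ in (2.13). By (2.11) and (2.12), the factor $1+C\eta$ in (2.5) then becomes $C\sqrt\mu\,\eta^{-2}$. The inequality $(x-\eta)_+\le x^2/(4\eta)$, applied to $x=[\varepsilon]_J^2-E[\varepsilon]_J^2$, gives $\tau\le\mu/(4\eta L)$. For fixed $\eta$, local domination and consistency thus survive without an independent variance estimate.

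**Remark 2.** The accuracy guarantee is also local. By (2.15), the risk on a block is controlled by the smoother's risk on that block and by an exponentially weighted sum of its risks elsewhere. In addition, Theorem 1(i) bounds the risk of each single coordinate by $L$, uniformly in $\theta$.

**Remark 3.** The exponent $\kappa$ and the power $1-p/2$ are sharp. The powers of $\eta$ have not been optimized, and (2.4) is far too conservative to guide the choice of $L$ at practical sample sizes. If only total risk under normal errors matters, the aggregation results cited in Section 1 give smaller excess terms than $C\eta R$. They do not provide (1.1).

## Appendix

**Proof of Lemma 1.** Let $i\in b$, and write $U=U_b$, $g=g_i$ and $s=s_i$. A superscript 0 denotes the value obtained when $\varepsilon_i$ is replaced by zero. Such values are independent of $\varepsilon_i$.

Since $r-r^0=\varepsilon_i(e_i-Me_i)$, property (d) gives $|U-U^0|\le s|\varepsilon_i|$. By (c) and $U\ge1$, both $|g|$ and $|g^0|$ are at most $3\sqrt L$. We have

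$$g-g^0=\frac{(1-M_{ii})\varepsilon_i}{(U^0)^2}+g\Big(1-\frac{U^2}{(U^0)^2}\Big),\qquad\Big|1-\frac{U^2}{(U^0)^2}\Big|\le\frac{2s|\varepsilon_i|}{U^0}+\frac{s^2\varepsilon_i^2}{(U^0)^2}.$$

Multiply the identity by $\varepsilon_i$ and take expectations, using

$$E\varepsilon_ig^0=0,\qquad(1-M_{ii})E\varepsilon_i^2\ge1-\mu c_i,\qquad E|\varepsilon_i|^3\le\mu,\qquad\frac{2|g|\varepsilon_i^2}{U^0}\le g^2+\frac{\varepsilon_i^4}{(U^0)^2}.$$

With $\alpha=E(U^0)^{-2}$, the result is

$$E\varepsilon_ig\ge\alpha-\mu(c_i+s+3\sqrt L\,s^2)\alpha-sEg^2. \tag{A.1}$$

Because $U,U^0\ge1$, each of $U/U^0$ and $U^0/U$ is at most $1+s|\varepsilon_i|$. Independence and Jensen's inequality give

$$(1+\mu s)^{-2}\alpha\le Ea_i\le(1+\mu s)^2\alpha.$$

As $\mu s\le1$, it follows that $(1-2\mu s)Ea_i\le\alpha\le4Ea_i$. Substituting these bounds in (A.1) proves the lemma. $\square$

**Proof of Proposition 1.** Condition on the observations outside $F_j$. Then $y_{F_j}-\phi_{F_j}$ has the fixed mean $\theta_{F_j}-\phi_{F_j}$, and its errors satisfy (2.1). Theorem 1 applies conditionally, with $M=0$, $h=0$ and $R=\|\theta_{F_j}-\phi_{F_j}\|^2$.

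A window $I$ of length at least $kL$ meets $F_j$ in at least $L$ consecutive members of $F_j$. The conditional risk on $I\cap F_j$ is therefore less than $|I\cap F_j|$. Taking expectations and summing over $j$ gives $kL$-safety. The same steps applied to Theorem 1(ii) and (iii) give the risk bound. $\square$
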